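# Noise Margins and Finite Escape Time of Differentiators with Predefined Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time differentiators built from a differentiator generating function $\Phi$ are considered, and it is asked which measurement noise can drive their state to infinity in finite time. For admissible, eventually convex $\Phi$ such that $\Phi''/\Phi'$ has a limit at infinity, the critical noise amplitude is determined exactly. It is infinite for subexponential growth, finite and positive for exponential growth, and zero for faster growth. In particular, a published exponential design can be driven from rest to infinity by noise of amplitude $0.13$. For all admissible, eventually convex $\Phi$, the moduli of continuity of the noise that exclude an escape are also characterized. A modulus does so for every such $\Phi$ if and only if it satisfies Dini's condition.

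## 1 Introduction

The robust exact differentiator of Levant (1998) recovers the derivative of a signal in finite time, but this time grows with the initial error. A uniform bound is obtained by letting the correction terms grow superlinearly, as in the uniform robust exact differentiator of Cruz-Zavala et al. (2011). Building on Haimovich and De Battista (2019), Seeber et al. (2021) embed this construction in a family parameterized by a *differentiator generating function* (DGF) and show how to assign the bound. Their admissibility conditions allow the DGF to grow arbitrarily fast, and one of their two design examples grows exponentially.

Existing results on measurement noise concern the size of the error. Seeber (2023) bounds the worst-case error of the super-twisting differentiator. Seeber and Haimovich (2023, 2026) construct differentiators of a different structure whose worst-case error is optimal. Closest to the present paper is Moreno (2022, Proposition 5 of the arXiv version), who proves input-to-state stability for fixed-time differentiators that are homogeneous in the bi-limit and hence grow like a power. For general DGFs, Seeber et al. (2021) treat the small-signal behavior and leave large noise to future work.

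A more basic question appears not to have been raised for these differentiators: whether their output exists for all time when the input is noisy. Sensor errors are known to destabilize some nonlinear feedback loops and observers (Freeman, 1995; Shim et al., 2003), and to limit algorithms with unbounded time-varying gains (Aldana-López et al., 2023). Sufficient conditions for non-explosion of differential equations with irregular forcing are given by Li and Ying (2025). These works do not determine which noise a given DGF tolerates.

This paper shows that bounded noise can cause a finite escape time, and it determines when. The mechanism is a parametric resonance. At large errors, an exponential DGF turns additive noise into a multiplicative modulation of the differentiator's gain. The critical modulation depth is found using the most destabilizing trajectory, an idea from the theory of planar switched systems (Pyatnitskiy and Rapoport, 1996; Boscain, 2002; Margaliot and Langholz, 2003). The linearizing change of state and time is taken from Seeber et al. (2018, 2021).

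Sections 2 and 3 introduce the problem and the differentiator. Section 4 states the results. Theorem 4.1 gives the exact noise margin under a regularity assumption on the growth of the DGF, and Theorems 4.4 and 4.6 characterize the tolerable moduli of continuity for eventually convex DGFs. Section 5 applies the results to specific designs. Sections 6 and 7 prove them, and Section 8 concludes. The lemmas are proven in Section 9.

**Notation:** $\|\cdot\|$ is the Euclidean norm, and column vectors are written as pairs. The *slope* of $z=(z_1,z_2)$ is $z_2/z_1$. The letter $c$ denotes positive constants whose value may change from line to line. Relations involving time derivatives hold almost everywhere.

## 2 Problem Statement

A *signal* is a differentiable function $f:\mathbb R_{\ge0}\to\mathbb R$ whose derivative has a given Lipschitz constant $L\ge0$. The differentiator receives $u=f+\eta$, where the *noise* $\eta$ is measurable and locally bounded. A solution *escapes* if it becomes unbounded on a bounded time interval. A noise *causes an escape* if some solution driven by it escapes.

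**Problem 1.** Given a DGF and the differentiator's parameters, determine which bounds on the amplitude of $\eta$, and which moduli of continuity of $\eta$, exclude an escape.

## 3 Differentiator Structure

With $\nu=\Phi\Phi'$ and parameters $k_1,k_2,k_3>0$, the differentiator of Seeber et al. (2021) is

$$
\dot y_1=\frac{k_1}{k_3}\Phi\big(k_3^2(u-y_1)\big)+y_2,\qquad \dot y_2=2k_2\,\nu\big(k_3^2(u-y_1)\big),\tag{1}
$$

with output $y_2$.

### 3.1 Generating Function and Growth Rate

**Definition 1 (Seeber et al., 2021).** A DGF is a continuous odd function $\Phi:\mathbb R\to\mathbb R$ that is $C^2$ with $\Phi'>0$ on $\mathbb R\setminus\{0\}$ and satisfies $\Phi'(x)\to\infty$ and $|2\Phi'(x)^3/\Phi''(x)|\to1$ as $x\to0$. It is *admissible* if $\int_0^\infty \mathrm dx/\Phi(x)<\infty$ and the functions $1/\Phi'$ and $\Phi''/(\Phi')^3$ are bounded.

Two facts from that paper are used. First, $|\nu(x)|\to\frac12$ as $x\to0$ (Lemma 3.1). Second, if $\eta=0$ and $\ddot f=0$, then $(y_1,y_2)$ reaches $(f,\dot f)$ in finite time for all positive parameters (Proposition 6.4).

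As in Filippov (1988), $\nu(0)$ stands for the interval $[-\frac12,\frac12]$. Solutions then exist locally and can be continued as long as they stay bounded.

**Definition 2 (Growth Rate).** The *growth rate* of an admissible DGF is

$$
\kappa=\liminf_{x\to\infty}\frac{\Phi'(x)}{\Phi(x)}\in[0,\infty].
$$

The DGF is *eventually convex* if it is convex on some interval $[x_c,\infty)$ with $x_c>0$. It is *regular* if, in addition, $\Phi''/\Phi'$ has a limit in $[0,\infty]$ as $x\to\infty$.

For a regular DGF, L'Hôpital's rule shows that $\Phi''/\Phi'$ and $\Phi'/\Phi$ both tend to $\kappa$.

### 3.2 Differentiator Error and Noise Margin

The error is $x=(x_1,x_2)=(f-y_1,\dot f-y_2)$.

**Definition 3 (Noise Margin).** The *noise margin* $N^*$ is the infimum of all $N$ such that some noise with $|\eta|\le N$ causes an escape for some signal and initial state, with $\inf\emptyset=\infty$.

For $N<N^*$, let $E(N)$ be the supremum of $\limsup_{t\to\infty}|x_2(t)|$ over all signals, all noises bounded by $N$, and all solutions.

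## 4 Tolerable Noise

Throughout this section, $k_1,k_2,k_3>0$ and $L\ge0$ are arbitrary.

### 4.1 Noise Amplitude

Let $\alpha=\sqrt{|1-8k_2/k_1^2|}$, and let $\theta^*$ be the smallest positive solution of

$$
\tanh\theta=\begin{cases}\alpha\coth(\alpha\theta), & k_1^2>8k_2,\\ 1/\theta, & k_1^2=8k_2,\\ \alpha\cot(\alpha\theta), & k_1^2<8k_2.\end{cases}\tag{2}
$$

The next two theorems are proven in Section 6.

**Theorem 4.1 (Noise Margin).** *Let $\Phi$ be an admissible DGF and $N>0$.*

*(a) If $\kappa k_3^2N>\theta^*$, then for every affine signal there are an initial state and a noise with values in $\{-N,N\}$ that cause an escape.*

*(b) If $\Phi$ is regular and $\kappa k_3^2N<\theta^*$, then no noise bounded by $N$ causes an escape. Moreover, for every $T>0$ there is an $M$ such that $\|x(t)\|\le M$ for all $t\ge T$, all signals, all such noises, and all initial states.*

*Consequently, every regular admissible DGF has the noise margin*

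$$
N^*=\frac{\theta^*}{\kappa k_3^2},\tag{3}
$$

*read as $\infty$ for $\kappa=0$ and as $0$ for $\kappa=\infty$.*

**Remark 4.2.** The margin (3) does not depend on $L$ or on the values of $\Phi$ on any bounded set. It is therefore invisible to a homogeneous approximation at the origin.

Part (a) uses a large initial error. For the exponential DGF of Seeber et al. (2021), the same threshold applies to a differentiator that has already converged, and the critical case can be settled too.

**Theorem 4.3 (Exponential DGF).** *Let $\Phi(x)=\sqrt{e^{|x|}-1}\,\operatorname{sign}x$. Then $N^*=2\theta^*/k_3^2$, and the following holds.*

*(a) If $N>N^*$, then for every affine signal and every initial state, some noise bounded by $N$ causes an escape.*

*(b) No noise bounded by $N^*$ causes an escape, but some such noise makes $x_2$ unbounded.*

*(c) There are $c_-,c_+>0$ such that, for all sufficiently small $\delta>0$,*

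$$
\frac{c_-}{\sqrt\delta}\le E(N^*-\delta)\le c_+\sqrt{\frac{\ln(1/\delta)}{\delta}}.
$$

### 4.2 Noise Regularity

The noise constructed for Theorem 4.1(a) switches infinitely often before the escape. It is thus natural to ask how much continuity prevents an escape.

A *modulus* is a concave nondecreasing function $\omega:\mathbb R_{>0}\to\mathbb R_{>0}$. For any modulus, $\omega(s)/s$ is nonincreasing. Let $\mathcal E_\omega$ be the set of noises for which some $K>0$ satisfies

$$
|\eta(t+s)-\eta(t)|\le K\omega(s)\quad\text{for all }t\ge0,\ s>0.\tag{4}
$$

The constant modulus $\omega=1$ yields the bounded noises. The remaining results are proven in Section 7.

**Theorem 4.4 (Tolerable Moduli).** *Let $\Phi$ be an admissible, eventually convex DGF, let $\omega$ be a modulus, and set*

$$
\Lambda=\liminf_{x\to\infty}\frac{\Phi'(x)}{\Phi(x)}\,\omega\!\left(\frac1{\Phi'(x)}\right).
$$

*(a) If $\Lambda=0$, then no $\eta\in\mathcal E_\omega$ causes an escape, and $x_2$ is bounded along every solution.*

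*(b) If $\Lambda>0$, then for every signal and every initial state, some $\eta\in\mathcal E_\omega$ causes an escape.*

**Corollary 4.5.** *For an admissible, eventually convex DGF, the growth rate decides between three cases:*

| Growth rate | Noise margin | Escape under bounded noise | Escape under continuous noise |
|---|---|---|---|
| $\kappa=0$ | $N^*=\infty$ | impossible | impossible |
| $0<\kappa<\infty$ | $0<N^*<\infty$ | possible | impossible |
| $\kappa=\infty$ | $N^*=0$ | possible | possible |

Although a DGF may grow arbitrarily fast, some moduli are tolerated by all eventually convex ones.

**Theorem 4.6 (Dini Threshold).** *Let $\omega$ be a modulus. Escapes under noise in $\mathcal E_\omega$ are impossible for every admissible, eventually convex DGF if and only if*

$$
\int_0^1\frac{\omega(s)}{s}\,\mathrm ds<\infty.\tag{5}
$$

**Remark 4.7.** For these DGFs, Hölder continuous noise thus never causes an escape. The margin still matters for noise with finitely many switchings, because stopping the noise of Theorem 4.3(a) shortly before the escape produces arbitrarily large errors.

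## 5 Design Examples

### 5.1 Exponential Generating Function

For a desired convergence time $T$, the tuning rule of Seeber et al. (2021, Theorem 4.8 and Table 1) selects $\gamma>L$ and sets

$$
k_1=\tilde k_1\sqrt\gamma,\qquad k_2=\gamma,\qquad k_3=\frac{\tilde T\sqrt\gamma}{(\gamma-L)T},
$$

with tabulated pairs $(\tilde k_1,\tilde T)$. Theorem 4.3 then gives

$$
N^*=\frac{2\theta^*}{\tilde T^2}\cdot\frac{(\gamma-L)^2T^2}{\gamma},
$$

with the following rounded values.

| $\tilde k_1$ | $\sqrt8$ | 5 | 10 | 15 | 20 |
|---|---|---|---|---|---|
| $\tilde T$ | 7.1 | 9.4 | 16.6 | 24.2 | 31.9 |
| $\theta^*$ | 1.20 | 1.69 | 2.33 | 2.72 | 3.01 |
| $2\theta^*/\tilde T^2$ | 0.0476 | 0.0382 | 0.0169 | 0.0093 | 0.0059 |

Halving $T$ thus divides the margin by four. The example in Section 5.2 of that paper uses $k_1=6$, $k_2=4.5$, and $k_3\approx4.303$. Here $\theta^*\tanh\theta^*=1$, so $\theta^*\approx1.19968$ and $N^*\approx0.1296$.

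### 5.2 Slower and Faster Growth

The uniform robust exact differentiator has $\Phi(x)=x^{1/2}+x^{3/2}$ for $x>0$. This DGF is regular with $\kappa=0$, so its margin is infinite. The same holds for $\Phi(x)=x^{1/2}\exp(\sqrt{1+x}-1)$, which has no homogeneous approximation at infinity.

The DGF given by $\Phi(x)=\sqrt{\exp(x+x^2)-1}$ for $x>0$ is admissible and regular, with $\Phi'/\Phi\sim x$ and $\ln\Phi'\sim x^2/2$. Its margin is zero. By Theorem 4.4, a modulus equal to $|\ln s|^{-p}$ for small $s$ excludes escapes exactly when $p>1/2$.

## 6 Computation of the Noise Margin

Multiply $x_1$ and $\eta$ by $k_3^2$, multiply $x_2$ by $k_3/\sqrt{2k_2}$, and multiply time by $k_3\sqrt{2k_2}$. The error dynamics become

$$
\dot x_1=x_2-2\zeta\,\Phi(\xi),\qquad \dot x_2=d-\nu(\xi),\qquad \xi=x_1+\eta,\tag{6}
$$

with $\zeta=k_1/\sqrt{8k_2}$ and $|d|\le\ell:=L/(2k_2)$. Affine signals correspond to $d=0$.

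This normalization multiplies noise bounds by $k_3^2$. It leaves $\mathcal E_\omega$ unchanged, because $\omega(cs)\le\max\{1,c\}\,\omega(s)$. It is used from now on, so the critical amplitude is given by $\kappa N=\theta^*$.

Let $\Psi=\Phi^{-1}$ and $\psi=\Psi'$. The function $\psi$ is even, continuous, bounded, and positive except at zero. Define

$$
A_\mu=\begin{bmatrix}-2\zeta\mu&1\\-\mu^2&0\end{bmatrix},\qquad h(\tau)=\big(h_1(\tau),h_2(\tau)\big)=e^{A_1\tau}(0,1).
$$

The following lemma explains the origin of equation (2).

**Lemma 6.1.** *The number $\theta^*$ exists. With $\tau^*=\theta^*/\zeta$ and $a=e^{\theta^*}$, one has*

$$
-h(-\tau^*)=\big(a^2h_1(\tau^*),\,h_2(\tau^*)\big).\tag{7}
$$

*For $\tau\in(0,\tau^*]$, both $h(\tau)$ and $-h(-\tau)$ have positive first component. The slope of $h(\tau)$ decreases strictly from $\infty$ to $2\zeta a^2/(1+a^2)$. The slope of $-h(-\tau)$ increases strictly from $-\infty$ to $2\zeta/(1+a^2)$.*

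### 6.1 Escape Above the Margin

Let $d=0$ and $w=\Phi(\xi)$. While the noise is constant, (6) takes the form

$$
\frac{\mathrm d}{\mathrm d\tau}(w,x_2)=A_1(w,x_2),\qquad \mathrm dt=\psi(w)\,\mathrm d\tau.\tag{8}
$$

Conversely, every nonzero trajectory of (8) yields a solution of (6).

A *half-turn* starts at $(w,x_2)=(0,r)$ with $r>0$ and $\eta=-N$. At $\tau=\tau^*$, the noise switches to $+N$, which multiplies $w$ by

$$
\rho(r)=\frac{\Phi\big(\Psi(w_r)+2N\big)}{w_r},\qquad w_r=r\,h_1(\tau^*).
$$

The half-turn ends when $w$ returns to zero.

**Lemma 6.2.** *There is a continuous, strictly increasing function $g$ on $[a^2,\infty)$ with $g(a^2)=1$ such that a half-turn with $\rho(r)\ge a^2$ ends at $(0,-g(\rho(r))\,r)$. If $\kappa>0$, its duration in the time $t$ is at most $cr^{-1/2}$, with $c$ independent of $r$.*

A half-turn ends with $\eta=+N$, in the mirror image of a starting configuration. Since (6) is odd, half-turns can be concatenated with alternating signs.

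**Proof of Theorem 4.1(a).** Choose $\kappa'<\kappa$ with $\kappa'N>\theta^*$. Integrating $\Phi'/\Phi$ shows that $\rho(r)\ge e^{2\kappa'N}>a^2$ for all large $r$. Starting from such an $r$, each half-turn multiplies the amplitude by at least $g(e^{2\kappa'N})>1$. The amplitudes grow at least geometrically, so the durations are summable by Lemma 6.2. ∎

### 6.2 Uniform Bound Below the Margin

At large errors, (6) resembles the linear system $A_\mu$ with a noise-dependent gain $\mu$. The next lemma provides a Lyapunov function for all gains up to the critical range.

**Lemma 6.3.** *There are $c,\lambda_0>0$, depending only on $\zeta$, such that for each $\theta\in[0,\theta^*]$ some $V:\mathbb R^2\to\mathbb R$, continuously differentiable away from zero, satisfies $\|z\|/c\le V(z)\le\|z\|$, $\|\nabla V\|\le c$, and*

$$
\nabla V(z)\cdot A_\mu z\le-\lambda_0(\theta^*-\theta)\|z\|\quad\text{whenever }|\ln\mu|\le\theta.
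$$

Call an odd $C^1$ function $\varphi$ a *convex coordinate* if it is convex on $\mathbb R_{\ge0}$ and $\varphi'(0)>0$. The associated function $q(s)=\varphi^{-1}(s)/s$ is nonincreasing on $\mathbb R_{>0}$.

**Lemma 6.4.** *Let $\Phi$ be admissible and convex on $[x_c,\infty)$. Then*

$$
\varphi(x)=\int_0^x\Phi'(\max\{|s|,x_c\})\,\mathrm ds
$$

*is a convex coordinate with $\int_1^\infty q(s)s^{-1}\mathrm ds<\infty$. There is a $c_0$ such that $|\Phi-\varphi|\le c_0$ and*

$$
\nu(\xi)-d\ge\varphi'(x)\big(\varphi(x)-c_0\big)\quad\text{for all }\xi\ge x,\ |d|\le\ell.\tag{9}
$$

For $\kappa<\infty$ and any convex coordinate, put $z=(\varphi(x_1),x_2)$ and $\mu=\exp(\kappa\eta\operatorname{sign}x_1)$. Then (6) reads

$$
\dot z=\varphi'(x_1)\,(A_\mu z+\Delta),\tag{10}
$$

where

$$
\Delta=\left(2\zeta\big(\mu z_1-\Phi(\xi)\big),\ \ \mu^2z_1+\frac{d-\nu(\xi)}{\varphi'(x_1)}\right).
$$

The factor $\varphi'(x_1)$ is not large near $x_1=0$, even when $\|z\|$ is. The next lemma allows the elapsed time to be estimated in spite of this.

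**Lemma 6.5.** *Suppose that (10) holds with $|\ln\mu|\le\theta^*$ and $\|\Delta\|\le c_1(1+|z_1|)$. Then, for $\|z\|\ge1$, the function $Q=x_1x_2/\|z\|^2$ satisfies*

$$
|Q|\le q(\|z\|),\qquad \dot Q\ge1-c_2\,\varphi'(x_1)\,q(\|z\|),
$$

*where $c_2$ depends only on $c_1$, $\zeta$, and $\varphi$.*

**Proof of Theorem 4.1(b).** Take $\varphi$ from Lemma 6.4. By regularity, both $\Phi(x+\eta)/\Phi(x)$ and $\Phi'(x+\eta)/\Phi'(x)$ tend to $e^{\kappa\eta}$ as $x\to\infty$, uniformly for $|\eta|\le N$. By this and oddness, $\Delta=o(|z_1|)$ uniformly as $|x_1|\to\infty$. Moreover, $\Delta$ is bounded for bounded $x_1$. Hence, for every $\epsilon>0$ there is a $c_\epsilon$ with $\|\Delta\|\le\epsilon|z_1|+c_\epsilon$.

Apply Lemma 6.3 with $\theta=\kappa N<\theta^*$ and choose $\epsilon$ small. This gives $\lambda>0$ and $R_0\ge1$ with

$$
\dot V\le-\lambda\,\varphi'(x_1)\,V\quad\text{whenever }V\ge R_0.
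$$

The compact sets $\{V\le R\}$ with $R\ge R_0$ are therefore forward invariant, and no solution escapes.

Suppose that $V>R\ge R_0$ on $[0,t]$. Since $q(\|z\|)\le q(V)$, Lemma 6.5 gives

$$
1\le\dot Q-\frac{c_2}{\lambda}\,\frac{q(V)}{V}\,\dot V
$$

on this interval. Integration yields

$$
t\le2q(R)+\frac{c_2}{\lambda}\int_R^\infty\frac{q(s)}{s}\,\mathrm ds.
$$

By Lemma 6.4 and monotonicity of $q$, the right-hand side tends to zero as $R\to\infty$. Choose $R$ such that it is less than $T$. Then every solution satisfies $V\le R$ for all $t\ge T$. ∎

### 6.3 The Exponential Case

**Proof of Theorem 4.3.** The DGF is regular with $\kappa=\frac12$, so the normalized margin is $N^*=2\theta^*$ and $a^2=e^{N^*}$. Direct substitution gives

$$
\rho(r)^2=e^{2N}+\frac{e^{2N}-1}{w_r^2}.\tag{11}
$$

*Destabilizing noise.* Let $d=0$. Apply $\eta=0$ until $x=0$, and then $\eta=N$. The point $(w,x_2)=(\Phi(N),0)$ has slope zero, so by Lemma 6.1 it equals $-r_0h(-\sigma)$ for some $r_0,\sigma>0$. It therefore flows to $(0,-r_0)$, from where half-turns can be concatenated.

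If $N>N^*$, then (11) shows that each half-turn multiplies the amplitude by at least $g(e^N)>1$. The durations are summable, which proves (a).

If $N=N^*$, the amplitude map $r\mapsto g(\rho(r))\,r$ is continuous and exceeds $r$ for all $r>0$. Its iterates diverge, which proves the second claim of (b).

If $0<N<N^*$, then $\rho(r)=a^2$ holds for

$$
r=\frac1{h_1(\tau^*)}\sqrt{\frac{e^{2N}-1}{e^{2N^*}-e^{2N}}}.
$$

This amplitude yields a periodic solution. Hence $E(N)\ge r$, which proves the lower bound in (c).

*Upper bounds.* Use the convex coordinate $\varphi(x)=2\sinh(x/2)$, for which $\varphi'\ge1$ and $\varphi(x)\varphi'(x)=\sinh x$. For large $\xi$, one has $\Phi(\xi)=e^{\xi/2}+O(e^{-\xi/2})$ and $\nu(\xi)=e^\xi/2$. It follows that $\varphi'(x_1)\Delta$ is bounded, uniformly for $N\le N^*$. Lemma 6.3 with $\theta=N/2$ gives

$$
\dot V\le-\lambda\,\varphi'(x_1)\|z\|+c_3,\qquad\lambda=\lambda_0(N^*-N)/2,
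$$

with $c_3$ independent of $N$. For $N=N^*$, the function $V$ grows at most linearly, which completes (b).

For $N<N^*$, let $U=V-c_3Q$. For $\|z\|\ge1$, Lemma 6.5 gives $|U-V|\le c_3q(1)$ and

$$
\dot U\le\varphi'(x_1)\big(c_2c_3\,q(\|z\|)-\lambda\|z\|\big).
$$

Here $q(s)\le2\ln(1+s)/s$. Set $R=c\sqrt{\lambda^{-1}\ln(1/\lambda)}$ with $c$ large. For all small $\lambda$, it follows that $\dot U\le-\lambda R/2$ whenever $\|z\|\ge R$. Every solution therefore reaches $\{\|z\|\le R\}$, and $V\le R+2c_3q(1)$ holds on each later excursion from this set. Thus $E(N)\le cR$, which completes (c). ∎

## 7 Noise with a Given Modulus of Continuity

### 7.1 Invariant Sets

Without regularity, $\Phi'(\xi)$ and $\Phi'(x_1)$ need not be comparable. The following argument uses only the one-sided estimate (9). It implies Theorem 4.4(a).

**Proposition 7.1.** *There is an $\epsilon>0$, depending only on $\zeta$, with the following property. If $\Phi$ is admissible and eventually convex, and $\eta$ satisfies (4) with $K\Lambda<\epsilon$, then no solution of (6) escapes, and $x_2$ is bounded along each solution.*

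**Proof.** Let $\beta=\zeta/(1+\zeta^2)$ and $P(z)=z_1^2-2\beta z_1z_2+z_2^2$. The form $P$ is positive definite, and

$$
\tfrac12\nabla P(z)\cdot A_1z=-(2\zeta-\beta)z_1^2+2\zeta\beta z_1z_2-\beta z_2^2\tag{12}
$$

is negative definite. The upper and lower halves of the ellipse $P=(1-\beta^2)R^2$ are the graphs of

$$
v_\pm(z_1)=\beta z_1\pm\sqrt{(1-\beta^2)(R^2-z_1^2)}.
$$

*Choice of scale.* Take $\varphi$ from Lemma 6.4. For $X>0$, set

$$
R=\varphi(X),\qquad s=1/\varphi'(X),\qquad n=K\omega(s).
$$

Since $K\Lambda<\epsilon$, there are arbitrarily large $X$ with $n/s\le\epsilon R$. As $X\to\infty$, $n$ stays bounded and $R\to\infty$, so one may also assume $c_0\le\epsilon R$. By convexity, a displacement by $n$ within $[-X,X]$ changes $\varphi$ by at most $\epsilon R$.

Define $\bar\eta(t)=s^{-1}\int_t^{t+s}\eta$ and $\bar\xi=x_1+\bar\eta$. By (4),

$$
|\xi-\bar\xi|\le n,\qquad \big|\dot{\bar\xi}-x_2+2\zeta\Phi(\xi)\big|\le n/s\le\epsilon R.
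$$

Consider the bounded open set

$$
\Omega=\Big\{(\bar\xi,x_2):\ |\bar\xi|<X-2n,\ \ v_-\big(\varphi(\bar\xi+n)\big)<x_2<v_+\big(\varphi(\bar\xi-n)\big)\Big\}.
$$

For large $X$, it contains the initial point of a given solution. By symmetry, it suffices to examine its upper and right boundaries. The constants in the $O$-terms below depend only on $\zeta$.

*Upper boundary.* Put $z=(\varphi(\bar\xi-n),x_2)$. Since $\bar\xi-n\le\xi\le\bar\xi+n$, Lemma 6.4 gives

$$
\dot z_1=\varphi'(\bar\xi-n)\big(z_2-2\zeta z_1+O(\epsilon R)\big),\qquad \dot z_2\le\varphi'(\bar\xi-n)\,(\epsilon R-z_1).
$$

On this boundary $\partial P/\partial z_2>0$, so the upper bound on $\dot z_2$ suffices. With (12), one obtains for small $\epsilon$

$$
\dot P\le\varphi'(\bar\xi-n)\big(\nabla P(z)\cdot A_1z+O(\epsilon R^2)\big)<0.
$$

*Right boundary.* For $\bar\xi=X-2n$, both $\varphi(\xi)$ and $\varphi(\bar\xi-n)$ lie in $[(1-3\epsilon)R,R]$. Hence $x_2\le(\beta+\sqrt{6\epsilon})R$ and

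$$
\dot{\bar\xi}\le\big(\beta-2\zeta+O(\sqrt\epsilon)\big)R,
$$

which is negative for small $\epsilon$ because $\beta<\zeta$.

These strict inequalities also hold in $\Omega$ near the respective boundaries. A solution therefore has no first time at which it reaches the boundary. Thus $x_2$ and $\xi$ are bounded, and $x_1=\xi-\eta$ is locally bounded. ∎

### 7.2 Construction of a Destabilizing Noise

In terms of $\psi$, one has $\Lambda=\liminf_{w\to\infty}\omega(\psi(w))/(w\psi(w))$. Since $\psi$ is bounded, $\omega(\psi)/\psi$ has a positive lower bound. Therefore $\Lambda>0$ implies

$$
|w|\psi(w)\le c\,\omega(\psi(w))\le c'\quad\text{for all }w\ne0,\tag{13}
$$

with constants $c,c'$. The noise is assembled from pulses that reverse the sign of the damping.

**Lemma 7.2.** *Let $\Lambda>0$, $d=0$, and $g_0=e^{\pi/\sqrt3}>6$. There are constants $K,c$ and a continuous function $b>0$ with $b(r)=o(r)$ as $r\to\infty$, such that for each $r>0$ there is a noise $\eta_r$ on an interval $[0,t_r]$ with the following properties:*

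*(i) $t_r\le cr^{-1/2}$;*

*(ii) $\eta_r$ vanishes at both endpoints and satisfies (4) on $[0,t_r]$;*

*(iii) under $\eta_r$, a solution moves from $x=(0,\,r+b(r))$ to $x=(0,\,b(r)-g_0r)$.*

**Proof of Theorem 4.4(b).** First let $f=0$. Choose $r_0>|x_2(0)|$ such that $b(r)\le r$ for all $r\ge r_0$. By the intermediate value theorem, there are $r_{j+1}\ge2r_j$ with

$$
r_{j+1}+b(r_{j+1})=g_0r_j-b(r_j).
$$

Concatenate the pulses $(-1)^j\eta_{r_j}$ and continue the noise by zero. The durations are summable, so a solution starting at $(0,r_0+b(r_0))$ escapes. Since all pulses vanish at their endpoints, the concatenation satisfies (4) with constant $2K$.

To start from the given initial state, choose $t_1>0$ with $\Phi(t_1)^2/2=r_0+b(r_0)-x_2(0)$. Prescribe $\xi(t)=t-t_1$ on $[0,t_1]$, integrate (6), and set $\eta=\xi-x_1$. This Lipschitz noise produces $\xi(t_1)=0$ and $x_2(t_1)=r_0+b(r_0)$. Continue with the pulses plus the constant $\eta(t_1)$, which merely shifts $x_1$.

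A function that is Lipschitz on a bounded interval and constant afterwards belongs to $\mathcal E_\omega$. The resulting noise hence lies in $\mathcal E_\omega$. For a general signal, subtract $f(\min\{t,t_{\mathrm e}\})$ from this noise in the original variables, where $t_{\mathrm e}$ is the escape time. The noise stays in $\mathcal E_\omega$, and the input of (1) up to $t_{\mathrm e}$ is the same as before. ∎

### 7.3 Bounded, Continuous, and Dini Continuous Noise

**Proof of Corollary 4.5.** For $\omega=1$, one has $\Lambda=\kappa$, and a noise bounded by $N$ satisfies (4) with $K=2N$. Proposition 7.1 and Theorem 4.1(a) give

$$
\frac{\epsilon}{2\kappa}\le N^*\le\frac{\theta^*}{\kappa}.
$$

This proves the claims on the margin and on bounded noise.

Near a supposed escape time, a continuous noise is a constant plus an arbitrarily small remainder. The constant can be absorbed into $x_1$, so $N^*>0$ excludes such an escape.

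If $\kappa=\infty$, then $w\psi(w)\to0$ as $w\to\infty$. Hence

$$
\omega(s)=\inf_{m>0}\Big(ms+\sup_{w\ge m}w\psi(w)\Big)
$$

is a modulus with $\omega(0^+)=0$. Distinguishing $m\le w$ from $m>w$ shows that $\omega(\psi(w))\ge w\psi(w)$. Thus $\Lambda\ge1$, and Theorem 4.4(b) provides a continuous noise that causes an escape. ∎

**Proof of Theorem 4.6.** Suppose that (5) holds and that $\Lambda>0$ for some DGF. By (13), $\psi(w)\le c'/w$ for $w>0$, and then also $\psi(w)\le c\,\omega(c'/w)/w$. Consequently,

$$
\int_1^\infty\psi(w)\,\mathrm dw\le c\int_0^{c'}\frac{\omega(s)}s\,\mathrm ds<\infty.
$$

This is impossible, because $\Psi$ maps onto $\mathbb R$. Hence $\Lambda=0$, and Theorem 4.4(a) applies.

Now suppose that (5) fails. Then $\omega(s)/s\to\infty$ as $s\to0$, so for all integers $j\ge j_0$, with $j_0$ large, there is an $s_j$ with $\omega(s_j)=2^js_j$. Monotonicity of $\omega(s)/s$ and of $\omega$ gives $s_{j+1}\le s_j/2$. Moreover,

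$$
\sum_{j\ge j_0}2^{j+1}s_j\ge\int_0^{s_{j_0}}\frac{\omega(s)}s\,\mathrm ds=\infty.
$$

Choose a positive $C^1$ function $\psi$ on $\mathbb R_{>0}$ with bounded derivative that equals $2w$ near zero, is nonincreasing on $[2^{j_0},\infty)$, and satisfies $\psi(2^j)=s_j$. Then $\int_0^\infty\psi\ge\sum_j2^js_{j+1}=\infty$. The inverse of $w\mapsto\int_0^w\psi$ therefore extends to an odd function $\Phi$ on all of $\mathbb R$.

This function equals $\sqrt x$ for small $x>0$ and is an eventually convex DGF. It is admissible, because $1/\Phi'=\psi\circ\Phi$ and $\Phi''/(\Phi')^3=-\psi'\circ\Phi$ are bounded on $\mathbb R_{>0}$ and

$$
\int_0^\infty\frac{\mathrm dx}{\Phi(x)}=\int_0^\infty\frac{\psi(w)}w\,\mathrm dw\le c+\sum_js_j<\infty.
$$

For $w\in[2^j,2^{j+1}]$, one has $\psi(w)\le s_j$ and thus $\omega(\psi(w))/\psi(w)\ge2^j\ge w/2$. Hence $\Lambda\ge\frac12$, and Theorem 4.4(b) applies. ∎

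## 8 Conclusions and Outlook

Admissibility of a DGF was shown not to guarantee that the differentiator's output exists under bounded noise. For regular DGFs, the noise margin was computed exactly. For eventually convex DGFs, the tolerable moduli of continuity were characterized, and Dini's condition was identified as the threshold common to all of them. Within this class, a design tolerates all bounded noise exactly when its growth rate is zero.

The results concern worst-case noise in continuous time. Sampled or random noise, DGFs that are not eventually convex, and higher-order differentiators remain to be studied. The logarithmic gap in Theorem 4.3(c) also remains open.

## 9 Proofs

### 9.1 Proof of Lemma 6.1

Let $S$ solve $S''=(\zeta^2-1)S$ with $S(0)=0$ and $S'(0)=1$. Then $S$ is odd, $(S')^2-(\zeta^2-1)S^2=1$, and

$$
h(\tau)=e^{-\zeta\tau}(S,\ \zeta S+S'),\qquad -h(-\tau)=e^{\zeta\tau}(S,\ \zeta S-S'),\tag{14}
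$$

with $S,S'$ evaluated at $\tau$.

On the maximal interval $(0,\bar\tau)$ where $S>0$, one has $(S'/S)'=-1/S^2$. Thus $S'/S$ decreases strictly from $\infty$. It tends to $-\infty$ if $\zeta<1$, and to $\sqrt{\zeta^2-1}<\zeta$ otherwise, in which case $\bar\tau=\infty$. The equation

$$
S'(\tau)/S(\tau)=\zeta\tanh(\zeta\tau)
$$

therefore has exactly one solution $\tau^*$ in this interval. With $\theta=\zeta\tau$, this equation is (2).

It is also equivalent to equality of the second components in (14), while the first components differ by the factor $e^{2\zeta\tau^*}=a^2$. This proves (7). The two slopes are $\zeta\pm S'/S$, which gives the remaining claims. ∎

### 9.2 Proof of Lemma 6.2

After the switch, $(w,x_2)=r\,(\rho h_1(\tau^*),h_2(\tau^*))$. For $\rho\ge a^2$, the slope of this point is positive and at most that of $-h(-\tau^*)$. By Lemma 6.1, the point equals $-r^+h(-\sigma)$ for unique $r^+>0$ and $\sigma\in(0,\tau^*]$. Here $\sigma$ is a continuous, strictly decreasing function of $\rho$, equal to $\tau^*$ at $\rho=a^2$.

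By (8), the half-turn ends at $(0,-r^+)$. Comparing second components gives

$$
g(\rho):=\frac{r^+}{r}=\frac{h_2(\tau^*)}{-h_2(-\sigma)}.
$$

The denominator is positive, and its derivative with respect to $\sigma$ is $-h_1(-\sigma)>0$. Together with (7), this proves the claims on $g$.

If $\kappa>0$, then $\psi(w)$ and $w\psi(w)$ are both bounded, so $\psi(w)\le c|w|^{-1/2}$. Since $r^+\ge r$, the duration is at most

$$
cr^{-1/2}\int_{-\tau^*}^{\tau^*}|h_1(\tau)|^{-1/2}\,\mathrm d\tau.
$$

The integral is finite, because the only zero of $h_1$ on this interval is simple. ∎

### 9.3 Proof of Lemma 6.3

*The critical orbit.* Consider the arcs

$$
\Gamma_1=\big\{(a\,h_1(\tau),h_2(\tau)):0\le\tau\le\tau^*\big\},\qquad \Gamma_2=\big\{-(h_1(\tau)/a,\,h_2(\tau)):-\tau^*\le\tau\le0\big\}.
$$

They are pieces of orbits of $A_m$, with $m=1/a$ on $\Gamma_1$ and $m=a$ on $\Gamma_2$. By Lemma 6.1, they join to form a path from $(0,1)$ to $(0,-1)$ along which the slope $p$ decreases strictly. At the junction,

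$$
p=p^*=\frac{2\zeta m}{1+m^2}
$$

for either value of $m$. On both arcs, (14) gives

$$
\det[A_mz,\,z]=h_1^2-2\zeta h_1h_2+h_2^2=e^{-2\zeta\tau}\in[a^{-2},a^2].\tag{15}
$$

For $z_1\ne0$, direct computation yields

$$
\det[A_mz,\,A_\mu z]=z_1^2\,(m-\mu)\big((m+\mu)p-2\zeta m\mu\big).\tag{16}
$$

At the junction, (16) vanishes for $\mu=1/m$, so the two tangent vectors are parallel. They point in the same direction, because both have negative second component. At $(0,\pm1)$, the vector $A_mz$ does not depend on $m$.

The two arcs and their negatives therefore form a closed $C^1$ curve $\Gamma$ that meets each ray from the origin once, and transversally by (15). Let $W$ be positively homogeneous of degree one and equal to one on $\Gamma$. It is even and $C^1$ away from zero. On the arcs,

$$
\nabla W(z)\cdot v=\frac{\det[A_mz,\,v]}{\det[A_mz,\,z]},
$$

since both sides vanish for $v=A_mz$ and equal one for $v=z$.

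*Decrease.* Let $|\ln\mu|\le\theta\le\theta^*$. On both arcs, $(m-\mu)(p-p^*)\le0$. Replacing $p$ by $p^*$ in (16) thus gives

$$
\det[A_mz,\,A_\mu z]\le-p^*m^2\,(a-\mu)(\mu-a^{-1})\,z_1^2.
$$

Furthermore,

$$
(a-\mu)(\mu-a^{-1})=2\mu\big(\cosh\theta^*-\cosh\ln\mu\big)\ge a^{-1}\theta^*(\theta^*-\theta).
$$

By (15), homogeneity, and continuity, there is a $c_4>0$ such that

$$
\nabla W(z)\cdot A_\mu z\le-c_4(\theta^*-\theta)\,z_1^2/\|z\|\quad\text{for all }z\ne0.
$$

*Strict decrease.* The usual cross term $G(z)=z_1z_2/\|z\|$ satisfies

$$
\nabla G(z)\cdot A_\mu z=\frac{z_2^4-2\zeta\mu z_1z_2^3-\mu^2z_1^4}{\|z\|^3}\ge\frac{\|z\|}2-c_5\frac{z_1^2}{\|z\|},
$$

with $c_5=2+2\zeta^2a^2+a^2$. Choose $0<\epsilon\le c_4/c_5$ such that $\epsilon\theta^*|G|\le W/2$, and set $V=W-\epsilon(\theta^*-\theta)G$. Then

$$
\nabla V(z)\cdot A_\mu z\le-\tfrac{\epsilon}{2}(\theta^*-\theta)\|z\|.
$$

Multiplying $V$ by a constant independent of $\theta$ gives the stated bounds. ∎

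### 9.4 Proof of Lemma 6.4

The function $\varphi'$ is continuous, even, positive, and nondecreasing on $\mathbb R_{\ge0}$. It equals $\Phi'$ for $|x|\ge x_c$. Hence $\varphi$ is a convex coordinate, and both $\Phi-\varphi$ and $\nu/\varphi'-\varphi$ are bounded. Tonelli's theorem and admissibility give

$$
\int_1^\infty\frac{\varphi^{-1}(s)}{s^2}\,\mathrm ds=\int_0^\infty\min\Big\{1,\frac1{\varphi(x)}\Big\}\,\mathrm dx<\infty.
$$

The function $\nu$ is odd, bounded on $[-x_c,x_c]$, and positive and nondecreasing on $[x_c,\infty)$. Hence $\nu(\xi)-d\ge\nu(x)-c$ for all $\xi\ge x$. Dividing by $\varphi'(x)\ge\varphi'(0)>0$ yields (9) for sufficiently large $c_0$. ∎

### 9.5 Proof of Lemma 6.5

The bound on $Q$ follows from $|x_1|\le\varphi^{-1}(\|z\|)$. Next,

$$
\dot Q=\frac{\dot x_1z_2}{\|z\|^2}+x_1\frac{\mathrm d}{\mathrm dt}\frac{z_2}{\|z\|^2}.
$$

The gradient of $z_2/\|z\|^2$ has norm $\|z\|^{-2}$, and $\|\dot z\|\le c\,\varphi'(x_1)\|z\|$ for $\|z\|\ge1$. The second term is therefore at most $c\,\varphi'(x_1)q(\|z\|)$ in absolute value.

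By (10), $|\dot x_1-z_2|\le c(1+|z_1|)$, so the first term is at least $1-c(1+|z_1|)/\|z\|$. Convexity gives

$$
|z_1|\le|x_1|\,\varphi'(x_1)\le\varphi^{-1}(\|z\|)\,\varphi'(x_1).
$$

The last expression is also at least $\varphi^{-1}(1)\varphi'(0)>0$. Hence $(1+|z_1|)/\|z\|\le c\,\varphi'(x_1)q(\|z\|)$, and the claim follows. ∎

### 9.6 Proof of Lemma 7.2

Let $(\hat w,\hat v)$ solve $\hat w'=\hat w+\hat v$, $\hat v'=-\hat w$ with initial value $(0,1)$. Then

$$
\hat w(\tau)=\tfrac2{\sqrt3}\,e^{\tau/2}\sin\big(\sqrt3\,\tau/2\big)
$$

is positive on $(0,\tau_0)$ with $\tau_0=2\pi/\sqrt3$, and $(\hat w,\hat v)(\tau_0)=(0,-g_0)$.

Set $w=r\hat w$ and introduce the time $t$ by $\mathrm dt=\psi(w)\,\mathrm d\tau$. Let $t_r$ correspond to $\tau_0$, and define

$$
b(r)=\frac{2\zeta+1}{t_r}\int_0^{t_r}w\,\mathrm dt,\qquad \eta_r(t)=(2\zeta+1)\int_0^tw\,\mathrm dt'-b(r)\,t.
$$

Then $b$ is positive and continuous, and $\eta_r$ vanishes at both endpoints.

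Put $\xi=\Psi(w)$, $x_1=\xi-\eta_r$, and $x_2=r\hat v+b(r)$. Since $\dot\xi=w+r\hat v$, one obtains

$$
\dot x_1=x_2-2\zeta w,\qquad \dot x_2=-w/\psi(w)=-\nu(\xi).
$$

This proves (iii).

By (13) and boundedness of $\psi$, one has $\psi(w)\le c|w|^{-1/2}$. This proves (i), because the zeros of $\hat w$ are simple.

The variable $\xi$ rises from zero to at least $\Psi(r)$ with speed at most $cr$, so $t_r\ge\Psi(r)/(cr)$. Moreover, (13) gives

$$
\int_0^{t_r}w\,\mathrm dt=\int_0^{\tau_0}w\psi(w)\,\mathrm d\tau\le c'\tau_0.
$$

Hence $b(r)\le cr/\Psi(r)=o(r)$.

Finally, let $I\subseteq[0,t_r]$ be an interval of length $s>0$. Where $\psi(w)\ge s$, (13) gives $w\le c\,\omega(s)/s$. Where $\psi(w)<s$, it gives $w\psi(w)\le c\,\omega(s)$. Integrating over the first set with respect to $t$, and over the second with respect to $\tau$, yields

$$
\int_Iw\,\mathrm dt\le c\,(1+\tau_0)\,\omega(s).
$$

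The case $I=[0,t_r]$ shows that $b(r)\le c\,\omega(t_r)/t_r$, and hence $b(r)s\le c\,\omega(s)$ for all $s\le t_r$. Both terms of $\eta_r$ thus satisfy (4) with constants independent of $r$, which proves (ii). ∎
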